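# A Short Consistency Proof for Wavelet-Based Classifiers under a Bounded, Compactly Supported Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of both consistency theorems of Chang, Kim, and Vidakovic for wavelet-based binary classifiers. The assumptions are theirs: the design density is bounded and compactly supported, the resolution levels tend to infinity, and the number of coefficients is $o(n)$. The proof checks that the estimated discriminant has the correct coarse coefficients on average and asymptotically no more energy than the true one. Shrinkage preserves both properties, so the regularized classifier needs no error analysis of its own.

KEY WORDS: Discrimination, Wavelets, Shrinkage, Radon–Riesz property.

## 1 Introduction

A common way to decide between two classes is to estimate a discriminant function from training data and classify by its sign. The rule is consistent if its expected error probability tends to the smallest possible value. Chang, Kim, and Vidakovic (2003) proposed two wavelet rules of this kind, one linear and one regularized by shrinkage. They stated a consistency theorem for each, assuming a bounded, compactly supported design density.

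Orthogonal series rules were studied earlier by Greblicki and Pawlak (1982), among others. The shortest consistency proof known to us is the one for Fourier series in Devroye, Györfi, and Lugosi (1996, Chapter 17), which Chang, Kim, and Vidakovic follow. It expands the true discriminant in a complete basis and uses Parseval's identity to split the squared error into coefficient variances and a tail series. The regularized rule then calls for a second computation, with cross terms between true and shrunk coefficients. Related later work, such as Kim and Scott (2010) and Monnier (2012), concerns other estimators.

The present proof needs no wavelet series for the true discriminant, no tail sum, and no cross terms. It rests on the Radon–Riesz principle: in a Hilbert space, a weakly convergent sequence converges strongly if its norms are asymptotically no larger than the norm of the limit. This device is familiar in regularization theory; see Daubechies, Defrise, and De Mol (2004). We retain two classical ingredients, the second moment of a sample mean and the plug-in inequality (Van Ryzin, 1966; Wolverton and Wagner, 1969). The required forms of all three are derived below.

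For the linear rule the saving is modest, because the earlier proof is already short. For the regularized rule the separate computation reduces to two immediate observations, and a gap in it is closed.

Section 2 fixes notation, and Section 3 states the two theorems and the criterion behind them. Section 4 records two by-products that bear on implementation. The proofs are in the Appendices.

## 2 The Bayes Classification Problem

Let $(X,Y)$ take values in $\mathbb R\times\{0,1\}$, and let $X$ have density $f$. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad \alpha=(2\eta-1)f .$$
Conditioning on $X$ gives
$$E[(2Y-1)h(X)]=\int \alpha h \tag{1}$$
whenever $E|h(X)|<\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L_2(\mathbb R)$, and call $\|a\|^2$ the *energy* of $a$. When $f$ is bounded and compactly supported, $B$ denotes a bound on $f$, $S$ its support, and $|S|$ the Lebesgue measure of $S$. Since $|\alpha|\le f$, the function $\alpha$ then lies in $L_2$ and vanishes off $S$.

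A classifier $g:\mathbb R\to\{0,1\}$ has error probability $L(g)=P(g(X)\ne Y)$. The minimum $L^*$ is attained by $g^*=\mathbf 1(\alpha>0)$.

The training set $D_n$ consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, independent of $(X,Y)$ itself. If $g_n$ is built from $D_n$, then $L(g_n)$ denotes its error probability conditional on $D_n$. We call $g_n$ *consistent* if $EL(g_n)\to L^*$. All data-dependent objects are taken to be measurable.

## 3 Wavelet Based Classifier

Let $\phi$ generate an orthonormal multiresolution analysis. Thus the closed subspaces $V_j$ increase with $j$, their union is dense in $L_2$, and the functions $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, $k\in\mathbb Z$, form an orthonormal basis of $V_j$. For a level $J=J(n)$, put
$$c_k=\langle\alpha,\phi_{J,k}\rangle,\qquad \hat c_k=\frac1n\sum_{i=1}^n(2Y_i-1)\phi_{J,k}(X_i).$$
The linear estimator and its classifier are
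$$\hat\alpha_n=\sum_{k\in I}\hat c_k\phi_{J,k},\qquad \hat g_n=\mathbf 1(\hat\alpha_n>0). \tag{2}$$
Here $I$ is the set of shifts for which $\phi_{J,k}$ does not vanish almost everywhere on $S$; all other $\hat c_k$ are zero almost surely. Let $K$ be the number of elements of $I$. The convention for counting coefficients does not matter, since we use only that $I$ is nonrandom and that $c_k=0$ for $k\notin I$.

**Theorem 1.** *Let $f$ be bounded and compactly supported. If $J\to\infty$ and $K/n\to0$, then*
$$E\|\hat\alpha_n-\alpha\|^2\to0\qquad\text{and}\qquad EL(\hat g_n)\to L^*.$$

To regularize, choose a level $J_0=J_0(n)<J$ and write $\hat\alpha_n\in V_J$ as
$$\hat\alpha_n=u_n+\sum_{J_0\le j<J}\sum_k\hat d_{j,k}\psi_{j,k},\qquad u_n\in V_{J_0},$$
where the wavelets $\psi_{j,k}$, $j\ge J_0$, are orthonormal and orthogonal to $V_{J_0}$. Replace the detail coefficients by any data-dependent values satisfying
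$$|d^*_{j,k}|\le|\hat d_{j,k}|, \tag{3}$$
and set
$$\tilde\alpha_n=u_n+\sum_{J_0\le j<J}\sum_k d^*_{j,k}\psi_{j,k},\qquad \tilde g_n=\mathbf 1(\tilde\alpha_n>0). \tag{4}$$

Condition (3) is the usual shrinkage property (Antoniadis, 2007). It holds for the rule $d^*_{j,k}=(|\hat d_{j,k}|-\lambda)_+$ printed by Chang, Kim, and Vidakovic, for its signed version $\operatorname{sgn}(\hat d_{j,k})(|\hat d_{j,k}|-\lambda)_+$, and for hard thresholding. The threshold $\lambda\ge0$ may depend on the data in any way.

**Theorem 2.** *Let $f$ be bounded and compactly supported, and let (3) hold. If $J>J_0\to\infty$ and $K/n\to0$, then*
$$E\|\tilde\alpha_n-\alpha\|^2\to0\qquad\text{and}\qquad EL(\tilde g_n)\to L^*.$$

Both theorems follow from one criterion.

**Lemma.** *Let $f$ be bounded and compactly supported, and let $a_n\in L_2$ be computed from $D_n$. Suppose that*

(i) $\limsup_n E\|a_n\|^2\le\|\alpha\|^2$;

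(ii) $E\langle a_n,v\rangle\to\langle\alpha,v\rangle$ *for every $v$ in a dense subset of $L_2$.*

*Then $E\|a_n-\alpha\|^2\to0$, and the classifier $\mathbf 1(a_n>0)$ is consistent.*

Appendix A proves the Lemma and both theorems.

**Remark 1.** Dilations and translations play no part in the proof. It applies unchanged to periodized bases on $[0,1]$, where $K=2^J$, and to tensor product bases on $\mathbb R^d$.

**Remark 2.** In the preprint version of Chang, Kim, and Vidakovic (2003), the proof of Theorem 2 uses $|d_{j,k}d^*_{j,k}|\le d_{j,k}^2$, where $d_{j,k}=\langle\alpha,\psi_{j,k}\rangle$ is the true coefficient. This inequality fails on the event $0<|d_{j,k}|<|\hat d_{j,k}|-\lambda$. The coefficients $d_{j,k}$ do not occur in Appendix A.

## 4 Implementations

The simulations of Chang, Kim, and Vidakovic use the fixed level $J_0=3$ and normal populations, neither of which is covered by Theorems 1 and 2. The Lemma adapts to both situations, as shown in Appendix B. Nothing in this section is needed for the main proof.

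### 4.1 A Fixed Coarse Level

Hard thresholding and signed soft thresholding move each coefficient by at most $\lambda$. For such rules $J_0$ need not grow.

**Theorem 3.** *Let $f$ be bounded and compactly supported, let $J_0$ be fixed, and let $J\to\infty$ and $K/n\to0$. Suppose that (3) holds and that $|d^*_{j,k}-\hat d_{j,k}|\le\lambda$ for all $j,k$, where $E\lambda\to0$. Then the conclusions of Theorem 2 hold.*

*The universal threshold $\lambda=\hat\sigma\sqrt{2\log K}$ satisfies $E\lambda\to0$ if, in addition, $K\to\infty$ and $\hat\sigma^2\le C\|\hat\alpha_n\|^2/K$ for a constant $C$.*

The bound on $\hat\sigma^2$ holds, for example, when $\hat\sigma^2$ is the mean square of at least $K/C$ of the finest detail coefficients.

### 4.2 Designs with Unbounded Support

**Theorem 4.** *Let $\phi$ be bounded and compactly supported, and take $I=\mathbb Z$ in (2). Then Theorems 1 and 2, and the first assertion of Theorem 3, hold for every density $f\in L_2$, with $2^J/n\to0$ in place of $K/n\to0$.*

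## 5 Appendices

### 5.1 A. Proofs of Consistency

**Proof of the Lemma.** For $v$ in the dense set, (i) and (ii) give
$$\limsup_n E\|a_n-v\|^2=\limsup_n\Big(E\|a_n\|^2-2E\langle a_n,v\rangle+\|v\|^2\Big)\le\|\alpha-v\|^2 .$$
Since $\|a_n-\alpha\|^2\le2\|a_n-v\|^2+2\|\alpha-v\|^2$, we get $\limsup_n E\|a_n-\alpha\|^2\le4\|\alpha-v\|^2$. The right side can be made arbitrarily small, which proves the first assertion.

For any classifier $g$ we have $\mathbf 1(g(X)\ne Y)=Y-(2Y-1)g(X)$, so $L(g)=EY-\int\alpha g$ by (1). If $g_n=\mathbf 1(a_n>0)$, then $a_n(g^*-g_n)\le0$ everywhere. Hence, by the Cauchy–Schwarz inequality,
$$0\le L(g_n)-L^*=\int_S\alpha\,(g^*-g_n)\le\int_S(\alpha-a_n)(g^*-g_n)\le|S|^{1/2}\|a_n-\alpha\|. \tag{5}$$
The expectation of the last term tends to zero by the first assertion. $\square$

**Proof of Theorem 1.** The coefficient $\hat c_k$ averages $n$ independent variables, each with mean $c_k$ by (1) and second moment $\int\phi_{J,k}^2f\le B$. Therefore $E\hat c_k^{\,2}\le c_k^2+B/n$, and Bessel's inequality gives
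$$E\|\hat\alpha_n\|^2=\sum_{k\in I}E\hat c_k^{\,2}\le\|\alpha\|^2+\frac{BK}{n}. \tag{6}$$
This proves (i). Since $\sum_{k\in I}c_k\phi_{J,k}$ is the projection of $\alpha$ on $V_J$,
$$E\langle\hat\alpha_n,v\rangle=\sum_{k\in I}c_k\langle\phi_{J,k},v\rangle=\langle\alpha,v\rangle\qquad\text{for } v\in V_J. \tag{7}$$
Each $v$ in the dense set $\bigcup_jV_j$ lies in $V_J$ for all large $n$, which proves (ii). $\square$

**Proof of Theorem 2.** By (3) and (4),
$$\|\tilde\alpha_n\|\le\|\hat\alpha_n\|,\qquad \langle\tilde\alpha_n,v\rangle=\langle\hat\alpha_n,v\rangle\quad\text{for } v\in V_{J_0}. \tag{8}$$
Since $J_0\to\infty$, the estimator $\tilde\alpha_n$ inherits (i) and (ii) from $\hat\alpha_n$, with the same dense set. $\square$

### 5.2 B. Proofs for Section 4

**Proof of Theorem 3.** Relations (6)–(8) give (i) for $\tilde\alpha_n$, and they give (ii) for $v\in V_{J_0}$. If $v=\psi_{j,k}$ with $j\ge J_0$, then as soon as $J>j$, relation (7) yields
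$$\big|E\langle\tilde\alpha_n,v\rangle-\langle\alpha,v\rangle\big|=\big|E(d^*_{j,k}-\hat d_{j,k})\big|\le E\lambda\to0 .$$
By linearity, (ii) holds on the span of $V_{J_0}$ and these wavelets, which is dense. The Lemma applies.

For the universal threshold, (6) gives
$$E\lambda^2\le\frac{2C\log K}{K}\Big(\|\alpha\|^2+\frac{BK}{n}\Big)\to0 .\qquad\square$$

**Proof of Theorem 4.** We still have $\alpha\in L_2$, which is the only property of $\alpha$ used for the first assertion of the Lemma. It remains to replace (5) and (6), and to justify (7).

The assumptions on $\phi$ give $\sum_k\phi_{J,k}^2\le C_\phi2^J$ for a constant $C_\phi$. Summing $E\hat c_k^{\,2}\le c_k^2+E\phi_{J,k}^2(X)/n$ over $k$ gives (6) with $C_\phi2^J$ in place of $BK$.

Sum and expectation may be interchanged in (7), because
$$\sum_kE|\hat c_k|\,|\langle\phi_{J,k},v\rangle|\le\big(E\|\hat\alpha_n\|^2\big)^{1/2}\|v\|<\infty .$$

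Finally, argue as in (5) on $[-R,R]$ and use $|\alpha|\le f$ outside that interval. This gives
$$0\le L(g_n)-L^*\le(2R)^{1/2}\|a_n-\alpha\|+P(|X|>R).$$
Take expectations, let $n\to\infty$, and then let $R\to\infty$. The rest of the proofs of Theorems 1 and 2, and of the first assertion of Theorem 3, is unchanged. $\square$
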